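# Approximating the Longest Increasing Subsequence of a Data Stream in $n^{1/2-c}$ Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the space needed to approximate the length of the longest increasing subsequence of a stream of $n$ items. Deterministic algorithms need $\tilde\Theta(\sqrt n)$ space for a $(1+\epsilon)$-approximation, even with a constant number of passes. We show that randomization lowers the exponent. For all constants $\epsilon>0$ and $A\ge1$ there are a constant $c>0$ and a randomized one-pass $(1+\epsilon)$-approximation algorithm that uses $O(n^{1/2-c})$ bits on sequences over $\{1,\dots,n^A\}$. The algorithm has two-sided error, and the stream must not depend on its coins. The main tool estimates the weight of a heaviest path in a layered graph from a polynomially small fraction of the layers.

## 1 Introduction

Two standard measures of the sortedness of a sequence $\sigma$ of length $n$ are the length $\mathrm{LIS}(\sigma)$ of its longest increasing subsequence and its distance to monotonicity, $n-\mathrm{LIS}(\sigma)$. In the streaming model the second can be approximated well in polylogarithmic space. For the first, the deterministic complexity has been known since 2007, while the randomized complexity has remained open.

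**Previous results.** Patience sorting computes $\mathrm{LIS}(\sigma)$ in $O(\mathrm{LIS}(\sigma))$ words [8], and exact computation needs linear space in the worst case [7, 13]. Gopalan, Jayram, Krauthgamer and Kumar [7] gave a deterministic $(1+\epsilon)$-approximation in $O(\sqrt{n/\epsilon})$ words. Ergün and Jowhari [4] and Gál and Gopalan [5] proved that deterministic algorithms with $O(1)$ passes need $\Omega(\sqrt n)$ bits. For the distance to monotonicity, the factor $2+\epsilon$ of [4] was improved to $1+\epsilon$ in polylogarithmic space [12, 10].

Chakrabarti [3] showed that the communication problems used in [4, 5] are easy for randomized protocols. Gál, Kol, Saxena and Yu [6] extended the lower bound, up to logarithmic factors, to randomized algorithms whose coins are seen by the adversary. For ordinary randomized algorithms, they report a lower bound of only $\Omega(\log n)$ and no upper bound better than the deterministic one.

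**Our contributions.** We show that the exponent $1/2$ of [4, 5] is wrong for randomized algorithms. For every constant $\epsilon>0$ and every alphabet of polynomial size, one pass and $O(n^{1/2-c})$ bits suffice for a $(1+\epsilon)$-approximation with high probability (Theorem 4.1). To our knowledge, no polynomial improvement over $\sqrt n$ was known for any constant approximation factor. The constant $c>0$ depends on $\epsilon$ and on the exponent of the alphabet size. It is very small, and we do not determine the true exponent.

Section 3 proves a sampling theorem for heaviest paths in layered graphs of polynomial width. Section 4 reduces LIS to that problem. The reduction must choose the vertices of the graph before it sees the relevant part of the stream.

Several ideas come from earlier work. Sampling in a tree of intervals was used for edit distance by Andoni, Krauthgamer and Onak [1] and by Mao and Rubinstein [9]. The edit distance scheme of [11] uses online prediction, with less refined estimates of the children available to the predictor and more refined ones obtained by sampling. Our levels follow this pattern, although we use no geometry of alignments. Lemma 3.1 uses the classical Bayesian mixture bound for logarithmic loss [2]. Lemma 4.1 is a variant of the algorithm of Saks and Seshadhri [12]. We prove all of these ingredients in the form we need.

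## 2 Preliminaries

The input is a sequence $\sigma$ of known length $n$ over $[m]=\{1,\dots,m\}$, with $m\le n^A$. It is fixed before the coins are tossed. Increasing means strictly increasing; the other convention reduces to this one by breaking ties by position.

We write $\log$ for $\log_2$ and $(x)_+$ for $\max(x,0)$. The notation $\tilde O$ hides powers of $\log n$, and "with high probability" means with probability $1-n^{-\omega(1)}$. The dyadic intervals of $[2^h]$ form a binary tree, and a *step* goes from an interval to one of its halves. For numbers $\nu_x$ we write $\nu(J)=\sum_{x\in J}\nu_x$. Auxiliary letters introduced in a proof are local to it.

## 3 Estimating a heaviest path from a few layers

Let $W_1,\dots,W_M$ be $w\times w$ matrices with entries in $[0,1]\cup\{-\infty\}$, where $M=2^h$. We call them *layers*. The positions of the infinite entries are known. We want to estimate
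$$\mathrm{OPT}(s,t)=\max\Big\{\sum_x W_x(z_{x-1},z_x): z_0=s,\ z_M=t\Big\}$$
after reading a small random set of layers that is chosen in advance.

### 3.1 The general approach

We first study a problem in which a layer can be read at any *level* $k$, at price $2^k$, and the weight visible on a certain path grows linearly with $k$. On a tree of constant depth, a learning argument gains a small fraction of a level at almost no price. We then show that these gains add up over the depth. The total gain is $\Omega(h)$ levels, which pays for a sampling rate of $M^{-\Omega(1)}$.

A *table* on a finite set $V$ is a function $X:V^2\to\mathbb R\cup\{-\infty\}$. It is *closed* if $X(v,v)=0$ and $X(u,z)\ge X(u,v)+X(v,z)$ for all $u,v,z$. Fix an unknown closed table $T$, and call $X$ *valid* if $X\le T$. For valid tables, let $\langle X_1,X_2,\dots\rangle(u,v)$ be the largest weight of a walk from $u$ to $v$, each of whose edges takes its weight from one of the $X_i$. This table is closed and valid.

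An *instance of order $h$* consists of the following.

- Known data: a closed valid table $E$, vertices $s,t$, a scale $\mu>0$, and a *prior* $q:V\to[0,1]$ with $q(V)\le1$.
- Hidden valid tables $A_x^k\ge E$ for $x\in[M]$ and $1\le k\le h$. Reading $A_x^k$ charges $2^k$ to layer $x$. We put $A^0_x=E$.

A *witness* assigns to each layer vertices $u_x,v_x$, a real number $b_x$, and numbers $0\le m_x\le\nu_x$, such that $\nu([M])\le\mu$ and
$$A_x^k(u_x,v_x)\ge b_x+km_x\qquad(0\le k\le h).$$
Its *value*, which must be finite, is
$$B=E(s,u_1)+\sum_xb_x+\sum_{x<M}E(v_x,u_{x+1})+E(v_M,t).$$
Note that $B\le E(s,t)$.

Let $\rho\ge1$, $\eta\le1/4$ and $\Lambda\ge16$ be constants. A step from $I$ to its half $I'$ is *skewed* if $\nu(I')>\frac{1+\eta}2\nu(I)$. Let $\mathrm{sk}(I,J)$ count the skewed steps from $I$ down to $J$, and put $\mathrm{sk}(x)=\mathrm{sk}([M],\{x\})$. Let $H_x=-\log\min(q(u_x),q(v_x))$. The *score* of the witness is
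$$S=\sum_x m_x\big(h-\Lambda\,\mathrm{sk}(x)-H_x/\rho\big)_+ .$$

**Definition 3.1.** Let $0<\gamma,\kappa\le1$. A *$(\gamma,\kappa)$-scheme of order $h$* is a randomized algorithm with the following properties. The set of tables it reads depends only on $h$ and its coins. The expected charge to each layer is at most $2^{-\sqrt h}$. Its output $Y$ is at least $E(s,t)$. For every instance and witness, with probability at least $2/3$,
$$B+\gamma(S-\kappa h\mu)\le Y\le T(s,t).$$

If $E(s,t)=-\infty$, the scheme returns $-\infty$. Otherwise a trivial witness exists, so the upper bound applies. Since $Y\ge B$, a scheme remains a scheme when $\gamma$ is decreased.

**Normal form.** Our schemes begin by deleting every vertex other than $s,t$ whose prior is below $2^{-\rho h}$. Then $|V|\le2^{\rho h}+2$. They also replace $A_x^k$ by $\langle E,A^k_x\rangle$.

We adjust the witness accordingly. For each layer that contributes zero to $S$, set $b_x=m_x=0$ and let $u_x=v_x$ be the preceding vertex of the witness. This preserves $S$ and does not decrease $B$. Next put $w_0=s$, $w_M=t$ and $w_x=v_x$ otherwise, and add $E(w_{x-1},u_x)+E(v_x,w_x)$ to $b_x$. Now $B=\sum b_x$ and $A_x^k(w_{x-1},w_x)\ge b_x+km_x$.

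For an interval $J=(p,p']$, possibly empty, write $X[J]=X(w_p,w_{p'})$. Define its *diamond*
$$D(J)=\{z: E(w_p,z)+E(z,w_{p'})\ge b(J)\}.$$
These are the vertices through which the witness can be rerouted inside $J$ without losing value. Diamonds are nonempty, and $J\subseteq J'$ implies $D(J)\subseteq D(J')$. Since $u_x\in D(\{x\})$, we have
$$q(D(\{x\}))\ge2^{-H_x}>2^{-\rho h}\quad\text{whenever }m_x>0. \tag{1}$$

### 3.2 A weak scheme

**Lemma 3.1.** For all $\rho,\kappa$ there is a $C$ such that, for all sufficiently large $h$, an $(h^{-C},\kappa)$-scheme of order $h$ exists whenever $\eta\le1/h$ and $\Lambda\ge h$.

*Proof.* Choose the unit of weight so that $\kappa\mu=2M$. Put $N=2M$, $d=h+1$ and $R=\lfloor d/10\rfloor$. We use parameters $\phi=h^{-O(1)}$, fixed below, and $\omega=\phi/(8d)$.

Place the layers in $[N]$ at a uniformly random offset in $\{0,\dots,M-1\}$. All other positions hold empty layers with table $E$. The witness stays at $s$ or $t$ on them, with $b_x=0$.

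*The experiment.* For every dyadic $I\subseteq[N]$ and round $i\in[R]$, draw an independent uniform $y_{I,i}\in I$. For $x\in I$ and $E(u,v)$ finite, define $g_i(I,u,v;x)\in[\phi,1]$ as follows.

At a leaf, $g_i=1$ if $A_x^1(u,v)\ge E(u,v)+\frac12$, and $g_i=\phi$ otherwise. At an internal node, call $z$ *allowed* if
$$E(u,z)+E(z,v)\ge E(u,v)-\omega|I|.$$
Rank the allowed vertices by decreasing $E(u,z)+E(z,v)$, and let the distribution $\pi_1(z)$ be proportional to $1/\mathrm{rank}(z)$. Choosing $z$ gives the pair $(u,z)$ to the left half and $(z,v)$ to the right half. Let $g_i^z(x)$ be the resulting value of $g_i$ in the half that contains $x$. Set
$$g_i(I,u,v;x)=\sum_z\pi_i(z)g_i^z(x),\qquad \pi_{i+1}(z)\propto\pi_i(z)\,g_i^z(y_{I,i}).$$
The outcome of the experiment is $Z=g_i([N],s,t;x)$ for uniformly random $i$ and $x$.

*Charge.* We evaluate all pairs $(u,v)$ together. Evaluating round $i$ at $x$ takes one call to a half for round $i$ at $x$, and one for each round $i'<i$ at $y_{I,i'}$. So at most $\binom{d+R}{R}\le2^{d/2}$ leaves are read, each uniformly distributed in $[N]$. We repeat the experiment $O(\phi^{-2})$ times. With probability $2/3$, the average $\bar Z$ is within $\phi/8$ of $\mathbb EZ$. The expected charge per layer is $h^{O(1)}2^{-h/2}$.

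*Validity.* Fix the offset, the samples and $i$, and choose vertices from the root down according to the distributions $\pi_i$. This gives a random walk from $s$ to $t$ whose $E$-weight is at least $E(s,t)-\omega dN$. Layer $x$ adds at least $1/2$ to this weight with probability at least $g_i([N],s,t;x)-\phi$. Hence
$$T(s,t)\ge E(s,t)+N\big((\mathbb EZ-\phi)/2-\phi/8\big).$$
We output $Y=E(s,t)+N\big((\bar Z-\phi)/2-3\phi/16\big)_+$. When $\bar Z$ is accurate, $Y\le T(s,t)$. If also $\mathbb EZ\ge2\phi$, then $Y\ge B+N\phi/4$.

*Gain.* We may assume $S>\kappa h\mu$. Since $S\le hN/\kappa$, it suffices to prove $Y\ge B+h^{-O(1)}N$.

A layer with $m_x>0$ has $\mathrm{sk}(x)=0$, so $m_x\le3\mu/M$. These $m_x$ sum to more than $\kappa\mu$. Hence at least $\alpha N$ layers have $m_x\ge1$, where $\alpha=\kappa/12$. Call them *rich*.

Let $\mathrm{def}(J)=E[J]-b(J)\ge0$. The deficits of disjoint intervals sum to at most $\mathrm{def}([N])$. If $\mathrm{def}([N])\ge\omega\alpha N/(12(d+1))$, then $Y\ge E(s,t)$ already suffices. Assume otherwise.

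Let $\xi$ be the largest power of two with $\xi\le\alpha/(32d)$. Give the midpoint $p$ of a dyadic interval of length $r$ the *radius* $a_p=\lfloor\xi r\rfloor$. The points $0$ and $N$ have radius $0$. Put $D_p=D((p-a_p,p+a_p])$.

Call a dyadic interval $I=(p,p']$ *clean* if $a_p,a_{p'}\le|I|/4$ and $\mathrm{def}(3I)\le\omega|I|$. Here $3I$ is the concentric interval of three times the length. The intervals violating the first condition cover at most $8\xi dN\le\alpha N/4$ leaves. Those violating the second cover at most $3(d+1)\mathrm{def}([N])/\omega\le\alpha N/4$ leaves. So at least $\alpha N/2$ rich leaves are clean together with all their ancestors.

Call $(u,v)$ *faithful* for $I$ if $u\in D_p$ and $v\in D_{p'}$. Suppose that $I$ is clean and $(u,v)$ is faithful. Put $I^+=(p-a_p,p'+a_{p'}]$ and
$$\beta=E(u,w_{p+a_p})+b((p+a_p,p'-a_{p'}])+E(w_{p'-a_{p'}},v).$$
Faithfulness gives $E(w_{p-a_p},u)+\beta+E(v,w_{p'+a_{p'}})\ge b(I^+)$. This has two consequences:

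- $E(u,v)-\beta\le\mathrm{def}(I^+)\le\omega|I|$.
- Every $z$ with $E(u,z)+E(z,v)\ge\beta$ lies in $D(3I)$.

If $I$ is a rich leaf $x$, then $A^1_x(u,v)\ge\beta+1\ge E(u,v)+\frac12$, so $g_i=1$. If $I$ has midpoint $o$, then every $z\in D_o$ satisfies $E(u,z)+E(z,v)\ge\beta$. Such a $z$ is allowed, has rank at most $|D(3I)|$, and gives faithful pairs to both halves.

For a fixed offset, let $\mathcal L(I,u,v)=\mathbb E\sum_i\ln g_i(I,u,v;x)$, with $x$ uniform in $I$. The update rule gives
$$\prod_i g_i(I,u,v;y_{I,i})=\sum_z\pi_1(z)\prod_i g_i^z(y_{I,i}).$$
Restrict the sum to $D_o$, apply the AM–GM inequality, and take expected logarithms. The point $y_{I,i}$ is independent of the functions $g_i$ and $g_i^z$. So, for the halves $I_1,I_2$ of $I$,
$$\mathcal L(I,u,v)\ge-\ln\frac{|D(3I)|}{|D_o|}-\ln(1+\ln|V|)+\min_{z\in D_o}\frac{\mathcal L(I_1,u,z)+\mathcal L(I_2,z,v)}2 .$$
At unclean intervals and at leaves that are not rich, we use $\mathcal L\ge R\ln\phi$. Unrolling the recursion gives
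$$\mathcal L([N],s,t)\ge\Big(1-\frac\alpha2\Big)R\ln\phi-d\ln(1+\ln|V|)-\sum_{|I|\ge2}\frac{|I|}N\ln\frac{|D(3I)|}{|D_{o(I)}|}.$$

We bound the last sum on average over the offset. Measure positions relative to the witness, and put $f_p(a)=\ln|D((p-a,p+a])|$. This function is nondecreasing, with values in $[0,\ln|V|]$. By telescoping, the sum of $f_p(2r)-f_p(\lfloor\xi r\rfloor)$ over the powers of two $r$ is at most $\log(2/\xi)\ln|V|$. At most $3M$ positions can be midpoints. For $r\le M$, each is the midpoint of an interval of length $r$ with probability at most $1/r$. Including the root, the expected sum is therefore at most $(1+\frac32\log(2/\xi))\ln|V|=O(h\log h)$.

Thus $\mathbb E\ln Z\ge(1-\alpha/2)\ln\phi-K$ for a bound $K=O(\log h)$ that depends only on $h,\rho,\kappa$. Let $\phi$ be the largest power of two below $e^{-2(K+1)/\alpha}$. Jensen's inequality gives $\mathbb EZ\ge2\phi$. ∎

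### 3.3 Combining estimates

We want to apply a scheme of small order inside a much deeper tree. For this we need priors that are concentrated on few vertices.

Fix $V,E,q,\mu$, with $|V|\le2^{\rho h}+2$ and $h$ large. For the analysis, fix also a walk $w_0,\dots,w_M$, numbers $b_x\le E(w_{x-1},w_x)$, and masses $\nu_x$ of total at most $\mu$. For $J\subseteq I$ put
$$H(I,J)=\log\frac{q(D(I))}{q(D(J))}.$$

Let $\mathcal D$ be the family of nonempty sets $\{z:E(u,z)+E(z,v)\ge\beta\}$ with $u,v\in V$ and $\beta\in\mathbb R$. It is known to the algorithm, contains all diamonds, and has at most $|V|^3$ members.

For $0\le j\le\lceil\rho h\rceil$, put each $z$ into a set $N_j$ independently with probability $\min(1,h^22^jq(z))$. By Chernoff bounds, with probability $1-2^{-\Omega(h^2)}$ every $U\in\mathcal D$ with $q(U)\ge2^{-j}$ satisfies
$$1\le|N_j\cap U|\le3h^22^jq(U).$$
Let the prior $q_U$ be the average over $j$ of the uniform distributions on $N_j\cap U$, where an empty set contributes zero. Taking $j=\lceil-\log q(D(J))\rceil$ gives the following.

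**Fact 3.1.** On this event, if $J\subseteq I$ and $q(D(J))\ge2^{-\rho h}$, then some $z\in D(J)$ has $-\log q_{D(I)}(z)\le H(I,J)+4\log h$.

Let $I$ be a dyadic interval. Call its descendants $\ell$ steps down its *parts*, and its descendants $\ell+\Delta$ steps down its *pieces*. Suppose we have a $(\gamma,\kappa)$-scheme of order $\ell$, and valid tables $X_J^k\ge E$ for all pieces $J$ and $0\le k\le\ell$.

**Procedure Combine$(I)$**

1. Form an instance of order $\ell$ whose layers are the parts. Its known table is $E'=\langle X_J^0:J\subseteq I\rangle$. Part $Q$ has the tables $\langle E',X_J^k:J\subseteq Q\rangle$.
2. Draw coins for $h^2$ independent runs of the scheme. For every pair of endpoints, every prior $q_U$ with $U\in\mathcal D$, and every scale $i\mu/4^h$ with $i\in[4^h]$, take the median of the runs.
3. For each pair of endpoints, return the largest of these medians.

All choices in step 2 share the same reads. Call a piece $J$ in part $Q$ *eligible* for a threshold $\lambda$ if
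$$q(D(J))\ge2^{-\rho h},\qquad \mathrm{sk}(Q,J)\le\Delta/2,\qquad H(Q,J)\le\lambda .$$

**Lemma 3.2.** Suppose that $X_J^k[J]\ge b(J)+G_J+km_J$ for all pieces and levels, where $0\le m_J\le\nu(J)$ and $G_J\le2h\nu(J)$. With probability $1-2^{-\Omega(h^2)}$, Combine returns a valid table $Y\ge E'$ with
$$Y[I]\ge b(I)+\sum_JG_J+\gamma\sum_{J\text{ eligible}}m_J\Big(\ell-\Lambda\,\mathrm{sk}(I,Q)-\frac{H(I,Q)+\lambda+4\log h}\rho\Big)_+-\gamma\kappa\ell\,\nu(I)-\mathrm{err}(I).$$
Here $Q$ is the part containing $J$, and $\mathrm{err}(I)=6h2^{-\Delta/3}\nu(I)+h\mu/4^h$.

*Proof.* There are $2^{O(h)}$ medians, so validity follows from a union bound.

For the lower bound we build a witness for the instance of step 1. Use the prior $q_{D(I)}$, the masses $\nu(Q)$, and the smallest available scale that is at least $\nu(I)$.

Consider a part with at least two eligible pieces, and let $J_1$ and $J_2$ be the first and the last of them. Choose $u_Q\in D(J_1)$ and $v_Q\in D(J_2)$ by Fact 3.1. Then $H_Q\le H(I,Q)+\lambda+4\log h$. Reroute the walk through $u_Q$ in $J_1$ and through $v_Q$ in $J_2$, using the table $E$. On every other piece use $X_J^k$. This defines $b_Q$, and the slope $m_Q$ is the sum of $m_J$ over the pieces strictly between $J_1$ and $J_2$. For any other part, let $u_Q=v_Q$ be its first vertex, with $b_Q=m_Q=0$.

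Call the first and last eligible pieces of each part *sacrificed*. By the definition of a diamond, the new witness has value at least $b(I)+\sum_JG_J$, less at most $2h\nu(J)$ for each sacrificed piece. Its score is at least the sum over eligible pieces in the statement, less $h\nu(J)$ for each sacrificed piece.

An eligible piece has $\nu(J)\le(5/8)^{\Delta/2}\nu(Q)\le2^{-\Delta/3}\nu(Q)$. So these losses total at most $6h2^{-\Delta/3}\nu(I)$. Rounding the scale loses at most $h\mu/4^h$. ∎

### 3.4 A gain that does not decay

**Lemma 3.3.** For all $\rho,\kappa$ there are constants $\eta,\Lambda,\gamma$ such that a $(\gamma,\kappa)$-scheme of order $h$ exists for every sufficiently large $h$.

*Proof.* Take $C\ge1$ from Lemma 3.1 for $\kappa/2$, and then take a large constant $h_0$. Put
$$\eta=h_0^{-2},\qquad\Lambda=h_0^2,\qquad\gamma=h_0^{-2C},\qquad h_1=\lceil\gamma^{-4}\rceil.$$
Lemma 3.1 gives $(\gamma,\kappa/2)$-schemes of all orders in $[h_0,h_0^2]$. We construct a $(\gamma,\kappa-(\log h)^{-1/3})$-scheme for every $h\ge h_1$ by induction.

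Let $n_0=h_0$ if $h\le h_1^4$, and $n_0=\lfloor h^{1/4}\rfloor$ otherwise. We already have $(\gamma,\kappa')$-schemes of all orders in $[n_0,n_0^2]$. Here $\kappa'=\kappa/2$ in the first case, and $\kappa'=\kappa-(\frac12\log h)^{-1/3}$ in the second. Put $r=\lceil\log n_0\rceil$. In both cases it suffices to obtain the parameter $\kappa'+O(r^{-1/2})$, with an implied constant independent of $h_0$. Note that $h$ and $1/\gamma$ are at most $n_0^{O(C)}$.

*The scheme.* Let $s_i=n_0r^i$ for $0\le i\le i^*$, where $i^*$ is largest with $2s_{i^*}\le n_0^2$. Then $i^*\ge\sqrt r$. Number the steps of a root-to-leaf path $1,\dots,h$, and consider the longest initial segment whose length is a multiple of $s_{i^*}$.

Choose $i\in[i^*]$ at random and cut this segment into *cells* of length $s_i$. Each cell consists of $r$ *blocks* of length $\Delta=s_{i-1}$. Select one block of each cell at random. The steps between a selected block and the previous selected block (or the root) form its *band*. Each band is empty or has length in $[n_0,n_0^2]$.

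Put $k_0=\lceil\sqrt h\rceil+2$. For an interval $J$ at the bottom of the last selected block, let
$$X_J^k=\langle A_x^{(k-k_0)_+}:x\in J\rangle.$$
For an interval $I$ at the top of a band of length $\ell$, and for $0\le k\le\mathrm{depth}(I)$, let $X_I^k$ be the result of Combine$(I)$ on the tables $X_J^k,\dots,X_J^{k+\ell}$ of its pieces. Each pair $(I,k)$ uses fresh coins. For an empty band, let $X^k_I=\langle X_J^k:J\subseteq I\rangle$. We output $X^0_{[M]}(s,t)$, and evaluate only the tables that it needs.

*Charge.* Give a request for a table of level $k$ the weight $2^k$. A request for $X_I^k$ makes requests to each piece whose expected total weight is at most
$$2^k(1+h^22^{-\sqrt{n_0}})\le2^k(1+1/h).$$
There are at most $h$ bands, so the expected charge per layer is at most $e2^{-k_0}\le2^{-\sqrt h}$.

*Gain.* Apply Lemma 3.2 from the bottom up, with $m_J=m(J)$ and $\lambda=s_i/\sqrt r$. This shows
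$$X_I^k[I]\ge b(I)+(k-k_0)m(I)+\Gamma(I),$$
where $\Gamma(I)$ is the sum of the last three terms of that lemma over all applications inside $I$. The hypothesis on $G_J$ holds because $\Gamma(J)\le h\nu(J)$.

At the root, the terms $\gamma\kappa'\ell\nu(I)$ total at most $\gamma\kappa'h\mu$. The terms $\mathrm{err}(I)$ and $k_0m([M])$ total $O(\gamma h^{3/4}\mu)$, since $\gamma\ge h^{-1/4}$.

It remains to bound the coefficient of $\gamma m_x$, for a layer with $m_x>0$. Follow the path from the root to $x$. Call a cell *dense* if more than a quarter of its steps are skewed.

For each dense cell, discard the band of its selected block and the following band. They have total length at most $4s_i$, which is at most $\Lambda$ times the number of skewed steps in the cell. Those steps occur in no remaining band. Also discard every remaining band whose piece containing $x$ is ineligible, and let $Z_x$ be the total length of these further bands.

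All the bands together have length $h-O(h/r)$. By (1), the terms $H(I,Q)$ sum to at most $H_x$. The terms $\lambda+4\log h$ sum to $O(h/\sqrt r)$. So the coefficient is at least
$$h-\Lambda\,\mathrm{sk}(x)-H_x/\rho-Z_x-O(h/\sqrt r).\tag{2}$$

By (1), there are only two ways for a band to contribute to $Z_x$.

First, its block may have $H(Q,J)>\lambda$. Over all blocks, selected or not, these quantities sum to at most $\rho h$. So the expected number of such selected blocks is at most $\rho h/(r\lambda)$. Their bands have expected total length at most $2\rho h/\sqrt r$.

Second, more than half of its block may be skewed although the cell is not dense. Pick a uniformly random step of the initial segment, and let $d_j$ be the fraction of skewed steps in the aligned group of $s_j$ steps that contains it. Then $d_{i^*},\dots,d_0$ is a martingale in $[0,1]$, so $\sum_j\mathbb E(d_{j-1}-d_j)^2\le1$. For our random $i$ this gives $\Pr(d_{i-1}-d_i>1/4)\le16/i^*$. These bands therefore have expected total length at most $32h/i^*$.

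By Markov's inequality, $\sum_xm_xZ_x=O(h\mu/\sqrt r)$ with probability $0.9$. Summing (2) with the weights $m_x$ finishes the induction. ∎

The scheme makes $(M|V|)^{O(1)}$ calls to schemes of order at most $\sqrt h$. Each of these first reduces its vertex set to size $2^{O(\sqrt h)}$. So for large $h$ the running time is $(M|V|)^{O(1)}$, with an absolute constant in the exponent.

### 3.5 The sampling theorem

**Theorem 3.1.** For all $\epsilon\in(0,1)$ and $\rho_0\ge1$ there is a $\theta\in(0,\frac12]$ such that the following holds for large $M=2^h$ and $w\le M^{\rho_0}$. One can draw a set of layers, independently of the input, that contains each layer with probability at most $M^{-\theta}$. From these layers one can compute, in time $(Mw)^{O(1)}$, numbers $Y(s,t)$ that with probability $1-2^{-\Omega(h^2)}$ satisfy, for all $s,t$,
$$(1-\epsilon)\mathrm{OPT}(s,t)-M^{1-\theta}\le Y(s,t)\le\mathrm{OPT}(s,t).$$

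*Proof.* Let $V=\{0,\dots,M\}\times[w]$, and let $T$ give the weights of heaviest paths. Let $E$ be $0$ where $T$ is finite and $-\infty$ elsewhere. Take $q$ uniform and $\mu=M$. Apply Lemma 3.3 with $\kappa=\epsilon/10$ and $\rho=27(\rho_0+2)/\kappa$. Put
$$z=\lceil10/(\gamma\epsilon)\rceil,\qquad\ell=\Delta=\lfloor h/(2z)\rfloor,\qquad k_0=\lfloor\gamma\ell/4\rfloor.$$

We define tables $Y_I$ at the depths $2j\ell$ for $j=z,\dots,0$. For $j=z$ put $Y_I=E$. For $j<z$, let $Y_I$ be the result of Combine$(I)$ on the valid tables
$$X_J^k=Y_J+\frac{(k-k_0)_+}\ell\,(T_J-Y_J),\qquad T_J=\langle E,W_x:x\in J\rangle,$$
where infinite entries stay infinite. We return $Y_{[M]}$.

A layer is needed only when a table of level above $k_0$ is read for a part that contains it. This has probability at most $zh^22^{-k_0}$, which is at most $M^{-\theta}$ for small enough $\theta$.

Validity follows from Lemma 3.2. For the lower bound, fix an optimal path from $s$ to $t$, with layer weights $a_x$ and total weight $a$. We may assume $a\ge M^{1-\theta}$. Use this path as the walk, with $b_x=0$ and $\nu_x=a_x/\ell$.

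The relative entropy of $(a_x/a)$ from the uniform distribution is at most $\ln(M/a)\le\theta h$. By the chain rule and Pinsker's inequality, an interval $I$ with a skewed step contributes at least $(\eta^2/2)\,a(I)/a$ to it. Hence
$$\sum_xa_x\,\mathrm{sk}(x)\le2\eta^{-2}\theta ha.\tag{3}$$

Let $R(J)=a(J)-Y_J[J]\in[0,a(J)]$, and let $R_j$ be the sum of $R(J)$ at depth $2j\ell$. Since Combine returns a table that is at least $E'$, we have $R_0\le\dots\le R_z=a$.

Apply Lemma 3.2 with $m_J=R(J)/\ell$, $G_J=Y_J[J]-k_0m_J$ and $\lambda=\rho\ell/8$. Since $(\lambda+4\log h)/\rho\le\ell/4$, we obtain
$$R(I)\le\Big(1-\frac\gamma2\Big)\sum_JR(J)+\gamma\sum_Ja(J)\Big(\mathbf 1_{J\text{ ineligible}}+\frac{\Lambda\,\mathrm{sk}(I,Q)}\ell+\frac{H(I,Q)}{\rho\ell}\Big)+\gamma\kappa a(I)+\mathrm{err}(I).$$

Now sum over all $I$. At most $2\,\mathrm{sk}(x)/\ell+\log|V|/\lambda$ of the pieces containing $x$ are ineligible. So the second sum on the right totals at most
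$$\sum_xa_x\Big(\frac{(\Lambda+2)\,\mathrm{sk}(x)}\ell+\frac{9\log|V|}{\rho\ell}\Big)\le2\kappa za.$$
Here we used $\ell\ge h/(3z)$, the choice of $\rho$, and (3) with $\theta$ small enough. The terms $\mathrm{err}(I)$ total $o(a)$. Therefore
$$\frac\gamma2zR_0\le\frac\gamma2\sum_{j=1}^zR_j\le a+3\gamma\kappa za+o(a),$$
which gives $R_0\le\epsilon a$. ∎

## 4 A streaming algorithm for LIS

We cut the stream into columns, which serve as layers, and use thresholds on values as vertices. An increasing subsequence may stay between two adjacent thresholds for many columns. The algorithm detects where this matters and adds thresholds there.

### 4.1 Two basic facts

**Lemma 4.1.** Let $\Delta>0$, and let $G$ be a given nondecreasing function on values. There is a one-pass procedure that labels the items of a stream of unknown length at most $n$, with the following properties.

- (a) Each label equals, for some $v$, $G(v)$ plus the length of an increasing subsequence that has values above $v$ and ends at the labelled item.
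- (b) For any fixed increasing subsequence of length $k$ with values above $v$, its last item has label at least $G(v)+k-\Delta$ with high probability.
- (c) With high probability, the space after $t$ items is $\tilde O(1+t/\Delta)$.

If $G=0$ and labels are capped at an integer $b$, the space is also $\tilde O(b)$.

*Proof.* Item $i$ draws a uniform number in $[0,1]$. It is kept at time $t>i$ as long as this number is at most $t\log^3n/(\Delta(t-i))$, a bound that decreases with $t$. A new item of value $v$ gets the label one plus the maximum of $G(v-1)$ and the labels of the kept items of smaller value. Part (a) is clear, and (c) follows from a Chernoff bound.

For (b), let $i<t$ be items of the fixed subsequence. Suppose it has $r$ items in $[i,t)$, and none of them is kept at time $t$. With high probability, for all such $i,t$,
$$r\le\frac{\Delta(t-i)}{t\log n}\le\frac\Delta{\log n}\ln\frac ti.$$
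Start at the last item and repeatedly move to the latest item of the subsequence that was still kept. The logarithms telescope, so at most $\Delta$ items are skipped.

For the last claim, stop forgetting once more than $b$ items are stored. From then on, keep only the smallest value for each label. This cannot lower any capped label. ∎

**Lemma 4.2.** Suppose that every row of a nonnegative $r\times M$ matrix $(a_{ij})$ has sum at least $v$. Then some set of entries, strictly increasing in both row and column, has sum at least $rv/(r+M)$.

*Proof.* Let $f(i,j)$ be the best such sum within the first $i$ rows and $j$ columns. Since $f(i,j)\ge f(i-1,j-1)+a_{ij}$,
$$f(i,M)\ge v-\sum_j\big(f(i,j-1)-f(i-1,j-1)\big).$$
Summing over $i$ gives $rf(r,M)\ge rv-Mf(r,M)$. ∎

### 4.2 The algorithm

**Parameters.** Assume $\epsilon<1/2$, and pad $n$ to a power of two with items that are ignored. Let $\alpha\le0.01$ be a small absolute constant. Put $d=\lceil A/\alpha\rceil$ and $\beta=\epsilon/(400d)$. Round $F=n^\alpha$ and $M=n^\beta$ up to powers of two.

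Let $\theta$ be the constant of Theorem 3.1 for width $F+1$. We take $\alpha$ small enough that the computation in that theorem fits in space $n^{0.1}$. Put $K=M^{\theta/10}$, and round $P=K\log^2n$ up to a power of two.

The *value tree* is the $F$-ary tree of depth $d$ on $[F^d]\supseteq[m]$. Its nodes are intervals $y=(y^-,y^+]$. The *thresholds* of $y$ are the $F+1$ endpoints of its children. A *range* of $y$ is the union of a dyadic interval of its children.

We run patience sorting until it finds a subsequence of length $\sqrt{n/K}$. In parallel, we run one copy of the algorithm below for each pair of powers of two $L,s$ with
$$\tfrac12\sqrt{n/K}\le L\le n,\qquad n^{0.9}\le s\le n^{0.94}.$$
A copy that exceeds the space bound of Lemma 4.3 stops and returns $0$. The final answer is the largest value returned.

Within a copy, a *slot* is $s$ consecutive items and a *column* is $P$ slots. A *window* is $M$ columns and a *period* is $P$ windows. Let $N=n/(sPM)$ be the number of windows, so $n^{0.06}/M^2\le N\le n^{0.1}$. Put
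$$g=L/N,\qquad\delta=\epsilon g,\qquad b=\lceil Kg/M\rceil.$$

Before window $t$ the copy holds a nondecreasing function $G_t$, initially zero. The number $G_t(v)$ estimates the LIS of the earlier items with values at most $v$. It is a multiple of $\delta$, and $G_t$ is stored by its jumps.

**Main Algorithm.** For each window $t$ do the following.

1. If a period begins, deactivate all nodes except the root. Activate every internal node $y$ with $G_t(y^-)<G_t(y^+)$.
2. Run Lemma 4.1 on the window, with $G=G_t$ and $\Delta=\epsilon Kg$.
3. Independently for each active node $y$, draw a set of columns as in Theorem 3.1, and also $\lceil M^{1-\theta}\rceil$ uniformly random columns.
4. Suppose column $x$ is drawn for $y$. For every range of $y$ and every starting slot, run Lemma 4.1 on the items of that range, with $G=0$, cap $b$ and $\Delta=\delta/(2M\log F)$. Record the largest label at the end of each slot. This estimates the LIS of every *box*, that is, of a range over an interval of slots of the column.
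5. For thresholds $u\le v$ of $y$, let $W_x(u,v)$ be the largest total estimate of a sequence of boxes in $(u,v]$ that are disjoint and increasing in both time and value. Cap it at $b$. For $u>v$ put $W_x(u,v)=-\infty$.
6. At the end of the window, apply Theorem 3.1 to the matrices $W_x/b$ and rescale, obtaining $Y_y(u,v)$. For each child $y'$ of $y$, let $U(y')=\sum_xW_x(y'^-,y'^+)$. Estimate it by $\hat U(y')$, which is $M$ times the average over the uniformly random columns.
7. Let $G_{t+1}(v)$ be the largest of the following, rounded down to a multiple of $\delta$: $G_t(v)$; the labels from step 2 of items with value at most $v$; and $G_t(u)+Y_y(u,v')$, over active $y$ and its thresholds $u\le v'\le v$.
8. *Mark* a child $y'$ of a node active in this window if
$$G_{t+1}(y'^-)<G_t(y'^-)+(1-2\epsilon)\hat U(y')-4\delta.$$
Activate the marked internal nodes.

For step 7 it suffices to keep, during step 2, the least value whose label reaches each multiple of $\delta$.

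In the analysis, $W_x$ is defined for all columns, using coins independent of step 3. Let $\mathrm{OPT}_y$ be the heaviest path weight for these matrices. Note that $M^{1-\theta}b\le\delta$. By Theorem 3.1 and a Chernoff bound, with high probability all estimates satisfy
$$(1-\epsilon)\mathrm{OPT}_y-\delta\le Y_y\le\mathrm{OPT}_y,\qquad|\hat U-U|\le\delta.\tag{4}$$
We assume (4) from now on. By Lemma 4.1(a) and induction, $G_t(v)$ never exceeds the quantity it estimates. So no copy overestimates $\mathrm{LIS}(\sigma)$.

### 4.3 Space and accuracy

Both lemmas below concern copies with $L\le\mathrm{LIS}(\sigma)<2L$.

**Lemma 4.3.** With high probability, such a copy uses $\tilde O(\sqrt{n/K})$ bits.

*Proof.* We first count the active nodes. Put $r=\lceil M/\epsilon\rceil$. Group the children $y'$ of an active node $y$ by the pair $(G_t(y'^-),\lfloor\hat U(y')/\delta\rfloor)$.

Let $y_1<\dots<y_r<y'$ lie in one group. By (4), each $U(y_i)\ge\hat U(y')-2\delta$. The entries $W_x(u,v)$ grow with the interval $(u,v]$, so Lemma 4.2 gives
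$$\mathrm{OPT}_y(y_1^-,y'^-)\ge(1-\epsilon)(\hat U(y')-2\delta).$$
By (4) and step 7,
$$G_{t+1}(y'^-)\ge G_t(y'^-)+(1-2\epsilon)\hat U(y')-4\delta,$$
so $y'$ is not marked. Thus each group has at most $r$ marked members.

The function $G_t$ has at most $2N/\epsilon$ jumps, and $\lfloor\hat U/\delta\rfloor$ takes $O(K)$ values. Let $n_j$ bound the number of active nodes at depth $j$. In one window their children form $O(K(n_j+N))$ groups. A period has $P$ windows, so
$$n_{j+1}=O(PKM(n_j+N))\le M^2(n_j+N).$$
Hence at most $n^{0.11}$ nodes are active at once. Their coins, box estimates and matrices take $O(n^{0.3})$ bits.

Put $\tau=n/L\le2\sqrt{nK}$. Step 2 takes $\tilde O(1+\tau/K)=\tilde O(\sqrt{n/K})$ bits.

For step 4, fix a column. Let $S_y$ be the space bound that Lemma 4.1 gives for node $y$ if this column is drawn. The column has $n/(NM)$ items, and each belongs to $\tilde O(P)$ runs of the procedure. So
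$$\sum_yS_y=\tilde O(P\tau+n^{0.3}),\qquad\max_yS_y=\tilde O(PFb).$$
If $L>K^2\sqrt n$, the first bound already suffices. Otherwise $\max S_y=O(n^{0.47})$. Each node draws the column independently, with probability $O(M^{-\theta})=O(K^{-10})$. By a Chernoff bound the total is $\tilde O(P\tau/K^{10}+n^{0.47})$, as required. ∎

**Lemma 4.4.** For some $s$, such a copy returns at least $(1-O(\epsilon))\mathrm{LIS}(\sigma)$ with high probability.

*Proof.* Fix a longest increasing subsequence $\pi$. Call a dyadic interval $I$ of positions *heavy* if it contains at least $K|I|L/n$ items of $\pi$. The *run* of a node of the value tree is the set of items of $\pi$ in that node. Its *span* is the shortest interval of positions containing it. Runs at the same depth have disjoint spans.

*Choosing $s$.* Associate at most $d+1$ lengths with each item of $\pi$. They are the span lengths of its runs at depths $1,\dots,d$, and the length of the largest heavy interval containing it, if there is one. A given length lies in $[s,sM^2]$ for at most $2\log M+1$ of the roughly $0.04\log n$ choices of $s$. By the choice of $\beta$, for some $s$ at most $\epsilon|\pi|$ items have a length in this interval. Fix this $s$ and discard those items.

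Call a window *heavy* if it lies in a heavy interval longer than $sM^2$, and *light* otherwise. There are at most $2N/K$ heavy windows. In a light window, no slot with a surviving item is heavy. So such a slot has at most $Kg/(MP)$ surviving items, and the window has at most $Kg$.

Call a run *long* if its span is longer than $sM^2$. At most $2dNP/M$ periods contain the first or last item of a long run. Discard the items in the light windows of these periods. Also discard the items in the first and last slot of every column of a light window. These two steps lose at most $2dP^2KL/M+2KL/P=o(L)$ items.

*The structure of a period.* Consider a period that still has an item in a light window. Any long run whose span meets this period covers it. Let $y$ be the deepest node with such a run, or the root if there is none. Then $y$ is internal and contains all items of $\pi$ in the period.

Take a surviving item in a light window of the period. The run of the child of $y$ that contains it is not long, so its span is shorter than $s$. That child therefore contains no item of $\pi$ from another column.

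To each window $t$ with $k_t>0$ surviving items we assign an interval $(u_t,v_t]$. For a heavy window, it is the smallest interval containing those items. For a light window, it is the smallest interval containing the children of $y$ in which they lie. Two nodes of the value tree are nested or disjoint, so by the previous paragraph these intervals are disjoint and increase with $t$. The same holds for the corresponding intervals of the columns within a light window.

*One window.* We claim that
$$G_{t+1}(v_t)\ge G_t(u_t)+(1-2\epsilon)k_t-O(\delta)-e_t,\qquad\sum_te_t=O(\epsilon L).\tag{5}$$
There are three cases.

(i) *The window is heavy.* Lemma 4.1 gives (5) with $e_t=\epsilon Kg$. These terms total at most $2\epsilon L$.

(ii) *The window is light and $y$ is active.* The interval of a column is a union of at most $2\log F$ disjoint ranges. Drop the slots whose surviving items meet two of these ranges. There are at most $2\log F$ such slots, and they hold $o(g/M)$ surviving items. The rest lie in an increasing sequence of at most $2\log F$ boxes, whose estimates lose at most $\delta/M$ in total. A column has at most $b$ surviving items, so the cap loses nothing. Hence $\mathrm{OPT}_y(u_t,v_t)\ge k_t-2\delta$, and (4) gives (5) with $e_t=0$.

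(iii) *The window is light and $y$ is inactive.* Let $y'$ be the first inactive node on the path from the root to $y$. If $y'$ is marked in this window, take $e_t=Kg$. This happens at most $d$ times per period, for a total of $dKL/P=o(L)$.

Suppose that $y'$ is not marked. By step 1, $G_t(u_t)=G_t(y'^-)$. All surviving items of the window lie in $y'$, which is a single range of its parent. So $U(y')\ge k_t-\delta$, and by step 8,
$$G_{t+1}(v_t)\ge G_{t+1}(y'^-)\ge G_t(u_t)+(1-2\epsilon)(k_t-2\delta)-4\delta.$$
This is (5) with $e_t=0$.

Since $G_t(v)$ is nondecreasing in both $t$ and $v$, the inequalities (5) can be added. We have $N\delta=\epsilon L$ and $\sum k_t\ge(1-\epsilon-o(1))|\pi|$. So the returned value $G_{N+1}(F^d)$ is at least $(1-O(\epsilon))|\pi|$. ∎

There are $O(\log^2n)$ copies, and $K=n^{\Omega(1)}$. If $\mathrm{LIS}(\sigma)\le\sqrt{n/K}$, patience sorting finds it exactly. Otherwise Lemmas 4.3 and 4.4 apply to some copy. Rescaling $\epsilon$ gives our main result.

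**Theorem 4.1.** For all constants $\epsilon>0$ and $A\ge1$ there are a constant $c>0$ and a randomized one-pass streaming algorithm with the following properties. It uses $O(n^{1/2-c})$ bits of space and polynomial time. On every fixed sequence $\sigma$ of known length $n$ over $[n^A]$, with probability $1-n^{-\omega(1)}$ its output lies between $\mathrm{LIS}(\sigma)/(1+\epsilon)$ and $\mathrm{LIS}(\sigma)$.

It remains open whether $n^{o(1)}$ space suffices for a $(1+\epsilon)$-approximation.
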